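# Polynomial Interpolation Searches at a Minimum Where the Second Derivative Jumps

Claude

*Autonomous unpublished manuscript*

## Abstract.

Murray and Overton predicted that interpolation algorithms designed for smooth functions would normally converge only linearly to a minimum at which the second derivative jumps. We analyse this situation for two smooth pieces with positive curvatures and starting points near the minimum. We show that a fit to values and first derivatives, at any number of points on both sides of the minimum, always puts the next point on the flatter side. Consequently the safeguarded cubic algorithm, with bisection as its fallback step, has order greater than one for every ratio of the curvatures. Successive parabolic interpolation without safeguards also has order greater than one, provided that it does not repeat a retained point. For interpolation of values and derivatives at the latest $m$ points, a run which visits the flatter side has exactly the smooth order if the $2m$-th derivative of that piece at the minimum is negative. If this derivative is positive, the order is exactly $(2m-1)^{1/(m+1)}$. Keeping both ends of the bracketing interval in the fit removes the loss.

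## 1. Introduction.

The steplength in a descent method is commonly found by fitting a polynomial to a univariate function $F$ and moving to the minimum of the polynomial. For smooth $F$ the orders of such iterations are known. They are $1.324\ldots$ for parabolas [3,4] and $2$ for cubics [5]. Fitting values and derivatives at the latest $m$ points gives the positive root $\sigma_m$ of

$$\sigma^m=\sigma^{m-1}+2(\sigma^{m-2}+\dots+1),$$

which increases from $2$ to $1+\sqrt2$ [6,7].

Murray and Overton [1] constructed special algorithms for functions whose first derivative jumps. At the end of their Section 5 they turn to a minimum where only the second derivative jumps, as can happen with terms of the form $\max(0,f_i)^2$. They expect the smooth algorithm of Gill and Murray [2] to be normally only linear there, and suggest using a function whose root locates the jump. We ask what the smooth algorithms actually do at such a point.

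Linear convergence is plausible, because a fit across the jump has a relative error which does not vanish as the points approach the minimum. However, this error has a fixed sign. It drives the points to the side of smaller curvature, where the fit becomes accurate again. The accurate step may then cross the minimum, and this produces a cycle.

The table summarizes our local results. Here $f$ is the flatter piece, its derivatives are taken at the minimum, and $\kappa>1$ is the ratio of the curvatures. The exact orders exclude runs which stop at the minimum or ultimately stay on the steeper side.

| Algorithm | Order of convergence |
|---|---|
| Latest $m\ge2$ points, with derivatives | $\sigma_m$ if $f^{(2m)}<0$; $(2m-1)^{1/(m+1)}$ if $f^{(2m)}>0$ |
| Safeguarded cubic, with bisection | always $>1$; $2$ if $f^{(4)}<0$; $3^{1/3}$ if $f^{(4)}>0$ and $\kappa<(3+\sqrt5)/2$ |
| Latest $m\ge2$ points and both ends of the interval, with derivatives | at least $\sigma_m$ |
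| Cubic at the two ends only | linear |
| Parabolic, without safeguards or repeated points | always $>1$ |

The closest earlier result known to us is that of Potra, Qi and Sun [8]. They proved multi-step superlinear convergence of the secant method at a semismooth zero, and their result applies to $F'$. The idea that a secant across a corner errs in a predictable direction is present there. The algorithms below use values of $F$ and fits of higher degree, and are not covered by that analysis. The rapidly convergent methods of Lemaréchal and Mifflin [9] and of Mifflin and Strodiot [10] are specially designed for nonsmooth functions.

## 2. Notation.

After a translation, a reflection and a scaling we assume that

$$F(y)=f(y)\quad(y\le0),\qquad F(y)=g(y)\quad(y\ge0),$$

where $f$ and $g$ are infinitely differentiable near $0$ and

$$f(0)=g(0)=f'(0)=g'(0)=0,\qquad f''(0)=1,\qquad g''(0)=\kappa=1+\delta>1 .$$

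Thus the negative side is the flatter one. The piecewise quadratic function of this type is

$$F_0(y)=\tfrac12y^2+\tfrac12\delta\max(0,y)^2 .$$

All starting points lie in $[-h,h]$, where $h$ is sufficiently small in terms of $F$ and the number of interpolation nodes. In estimates for individual steps, the positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on the positions of the nodes, unless we say otherwise. We write $A\asymp B$ for $cB\le A\le CB$. Near $0$,

$$F(s)\le F(t)\ \text{ implies }\ |s|\le2\sqrt\kappa\,|t|,\ \text{ and implies } |s|\le|t| \text{ if } t<0. \tag{2.1}$$

A finite set $T$ of nonzero points *straddles* if it has points of both signs. Its *gap* is then the open interval from its largest negative point to its smallest positive point. We write $\omega_T(y)=\prod_{t\in T}(y-t)$, and $\phi[T]$ for the divided difference of $\phi$ on $T$.

A sequence $e_k\to0$ has *order at least* $\rho>1$ if $\rho^{-k}\log(1/|e_k|)$ is ultimately bounded below by a positive number. It has *order exactly* $\rho$ if this quantity is also bounded above. These imply the corresponding statements about R-order. In particular, if

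$$|e_{k+1}|\le C\,|e_k|\,e_{k-1}^2\cdots e_{k-m+1}^2, \tag{2.2}$$

then the order is at least $\sigma_m$, and it is exactly $\sigma_m$ if the two sides are comparable. To see this, take logarithms, absorb $\log C$ by adding a constant, and compare with the homogeneous recurrence.

Every algorithm stops if it generates the point $0$. Statements about orders refer to runs which do not stop.

## 3. The Interpolation Step.

In this section $p$ is the polynomial of degree less than $2n$ which agrees with $F$ and $F'$ at $n\ge2$ distinct nonzero nodes in $[-h,h]$.

**Theorem 1.** *Suppose that the nodes straddle, with gap $(-b,a)$. Then $p'>0$ on $[0,a]$. Hence $p$ has a stationary point in the gap, and all such points lie in $(-b,0)$.*

No assumption is made about the spacing of the nodes. This matters because their distances from $0$ will differ by many orders of magnitude. The proof rests on a lemma about the discontinuous function $\psi(y)=F'(y)/y$.

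**Lemma 1.** *Let $T\subset[-h,h]$ straddle and have $r$ positive points. Then $(-1)^{r-1}\psi[T]>0$. For $y\ne0$ in the gap of $T$, the interpolation error*

$$E_T(y)=\omega_T(y)\,\psi[T,y]$$

*has the sign of $y$, and $E_T(y)<\psi(y)$.*

**Proof.** Let $H$ be the indicator function of $y>0$. Then $\psi=\psi_0+\gamma H$, where $\psi_0$ and $\gamma$ are smooth and $\gamma(0)=\delta$. Let $T_+=\{s_1,\dots,s_r\}$ be the positive points of $T$, and put

$$\phi(y)=\prod_{t\in T,\ t<0}(y-t)^{-1}.$$

The explicit formula for divided differences gives $H[T]=\phi[T_+]$ and $(\gamma H)[T]=(\gamma\phi)[T_+]$.

On a set $S$ of positive points, each factor of $\phi$ has a divided difference of sign $(-1)^{|S|-1}$. By Leibniz' rule so does any product of the factors. Hence $\Phi(S)=(-1)^{|S|-1}\phi[S]$ is positive.

Now remove one factor, putting $\phi_1=(y-t)\phi$. For a further point $s\in(0,h]$,

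$$0\le(-1)^{|S|}\phi_1[S,s]=(s-t)\,\Phi(S\cup\{s\})-\Phi(S).$$

Thus $\Phi(S)\le2h\,\Phi(S\cup\{s\})$. Since $\Phi(\{s_1\})\ge1/(2h)$, we also have $\Phi(T_+)\ge1/(2h)$. Therefore

$$\psi[T]=\psi_0[T]+\sum_{j=1}^r\gamma[s_1,\dots,s_j]\,\phi[s_j,\dots,s_r]=(\delta+O(h))\,H[T]. \tag{3.1}$$

This proves the first assertion.

Applying (3.1) to $T\cup\{y\}$ gives $E_T(y)=(\delta+O(h))(H(y)-q(y))$, where $q$ interpolates $H$ on $T$. We use the zero count familiar from the Chebyshev–Markov–Stieltjes inequalities. By Rolle's theorem $q'$ has $|T|-2$ zeros outside the gap. It is a nonzero polynomial of degree at most $|T|-2$, so it has no others. Hence $0<q<1$ in the gap. The remaining assertions follow, because $\psi>0$ and $\psi(y)=1+\delta+O(h)$ for $y>0$. ∎

**Proof of Theorem 1.** By Rolle's theorem, $p'$ agrees with $F'$ on a set $\Xi$ of $2n-1$ points, consisting of the nodes and one point between each adjacent pair. Let $T$ be $\Xi$ without its point in $(-b,a)$.

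Suppose that $p'(0)=0$. Then $p'(y)/y$ is the interpolant of $\psi$ on $T$. By Lemma 1, $F'(y)-p'(y)=yE_T(y)>0$ for all nonzero $y$ in $(-b,a)$. This is impossible, since $F-p$ vanishes at both ends. Hence $0\notin\Xi$.

Let $\Xi$ have $r$ positive points, the smallest being $\xi$. We use the identities

$$F'(y)-p'(y)=\omega_\Xi(y)F'[\Xi,y],\qquad F'[S]=t\,\psi[S]+\psi[S\setminus\{t\}]\quad(t\in S).$$

For $0<y<\xi$, the choice $t=y$ gives

$$p'(y)=y\,\big(\psi(y)-E_\Xi(y)\big)-\omega_\Xi(y)\psi[\Xi].$$

Here $\omega_\Xi(y)$ has sign $(-1)^r$, so both contributions are positive by Lemma 1. Letting $y\downarrow0$ gives $p'(0)=-\omega_\Xi(0)\psi[\Xi]>0$.

If $\xi<a$, then $T=\Xi\setminus\{\xi\}$. For $\xi<y<a$, the choice $t=\xi$ gives

$$p'(y)=\big(y\psi(y)-(y-\xi)E_T(y)\big)-\xi\,\omega_\Xi(y)\psi[\Xi,y].$$

Now $\omega_\Xi(y)$ has sign $(-1)^{r-1}$ and $\psi[\Xi,y]$ has sign $(-1)^r$. Again both contributions are positive.

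Finally, $p'=F'$ is positive at $\xi$ and $a$, and negative at $-b$. ∎

For nodes of one sign we have the usual smooth estimate, which we record with its sign.

**Lemma 2.** *Let the nodes have one sign, with $|t_1|>\dots>|t_n|$, and put $\pi=t_1^2\cdots t_{n-1}^2|t_n|$. Let $D$ be the $2n$-th derivative at $0$ of the piece on that side.*

*Then $p$ has a unique stationary point $u$ in $[-h,h]$, and $|u|\le C\pi\le h|t_n|$. If $D\neq0$, then $|u|\asymp\pi$, and $u$ is on the side of the nodes exactly when $D<0$. If the piece is a polynomial of degree less than $2n$, then $u=0$.*

**Proof.** Suppose that the piece is $f$; the other case is the same. We have $p''=f''(0)+O(h)$ on $[-h,h]$. With $\omega(y)=\prod(y-t_i)^2$, differentiation of the remainder formula gives

$$-p'(0)=\omega'(0)\Big(\frac{D}{(2n)!}+O(h)\Big)+O(\omega(0)),\qquad \omega'(0)=-2\omega(0)\sum_i\frac1{t_i}.$$

Since $|\omega'(0)|\asymp\pi$ and $\omega(0)\le h\pi$, the estimates and the sign follow. In the polynomial case $p=f$. ∎

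## 4. The Case with Derivatives.

### 4.1 The Version Using the Latest Points.

Fix $m\ge2$ and start with $m$ distinct nonzero points. At each iteration fit $p$ at the latest $m$ points. If they straddle, which can be seen from the signs of $F'$, take as the new point $u_k$ any stationary point of $p$ in their gap. Otherwise take the point given by Lemma 2.

Put $\rho_m=(2m-1)^{1/(m+1)}$.

**Theorem 2.**

*(a) The points $u_k$ converge to $0$ with order at least $\rho_m$. If $f$ and $g$ are polynomials of degree less than $2m$, the algorithm stops within $m+1$ iterations.*

*Suppose further that some point of the run is negative.*

*(b) If $f^{(2m)}(0)<0$, the points are ultimately all negative and the order is exactly $\sigma_m$.*

*(c) If $f^{(2m)}(0)>0$, the signs ultimately repeat the pattern of one positive point followed by $m$ negative points, and the order is exactly $\rho_m$.*

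By Lemma 2 the further supposition holds automatically when $g^{(2m)}(0)>0$. We first describe what follows a step across the minimum.

**Lemma 3.** *Let the latest point be $a>0$, and let the other nodes $t$ be negative with $a\le h|t|$. Then the next $m$ points $-b_1,\dots,-b_m$ are negative, $b_1=(\delta+O(h))a$, and $b_j\asymp a$ for all $j$.*

**Proof.** Theorem 1 gives $b_1>\dots>b_m>0$. Consider the fit which produces $b_{j+1}$, where $0\le j<m$. Put $e=g-f$, and let $V(y)$ be the product of $(y-t)^2/(a-t)^2$ over all negative nodes of this fit. Then $p=p_1+p_2$, where $p_1$ interpolates $f$ and

$$p_2(y)=V(y)\big(e(a)+(e'(a)-e(a)V'(a))(y-a)\big).$$

We have $p_1'(y)=f'(a)+(y-a)(1+O(h))$. In the gap, of length $L$ say, $0\le V\le1$ and $0\le V'\le V'(a)\le2m/L$. Hence $p_2'=O(a)$ there, and every stationary point in the gap is $O(a)$.

Put $y=az$, $\beta_i=b_i/a$ and $W(z)=\prod_{i\le j}(z+\beta_i)^2$. Define

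$$S_0=\sum_{i\le j}\frac2{\beta_i},\qquad S_1=\sum_{i\le j}\frac2{1+\beta_i}.$$

For bounded $z$, the factors of $V$ belonging to the original negative nodes are $1+O(h)$, with $z$-derivatives $O(h)$. Thus $p'(az)/a=P'(z)+O(h)$, where

$$P(z)=\frac{z^2}2+\frac\delta2\,\frac{W(z)}{W(1)}\big(1+(2-S_1)(z-1)\big).$$

For $j=0$ we have $P'(z)=z+\delta$, which gives the formula for $b_1$.

For $j\geq1$,

$$P'(0)=\frac\delta2\,\frac{W(0)}{W(1)}\big(1+(S_0-1)(S_1-1)\big).$$

The product $(S_0-1)(S_1-1)$ can be negative only if $S_1<1<S_0$. In that case every $\beta_i>1$, so $S_0<2S_1$, and the product is at least $-(2S_1-1)(1-S_1)\ge-\frac18$.

Consequently, if $\beta_1,\dots,\beta_j\asymp1$, then $P'(0)\ge c$. Also $P''$ is bounded near $0$. Hence $\beta_{j+1}$ is bounded below, and the lemma follows by induction. ∎

**Proof of Theorem 2.** By Theorem 1, straddling nodes become all negative within $m$ iterations. Together with Lemma 2 this proves the statement about stopping.

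A new point is nearer to $0$ than every current node on its side. So, once the starting points have been discarded, nodes of one sign decrease in modulus in the order of their generation. From such a set of nodes there are three possibilities.

- The new point stays on the same side. After one iteration $\pi$ is replaced by at most $C\pi^2/|t_1|\le C\pi^{5/3}$.
- The nodes are negative and the new point $a$ is positive. By Lemma 3, after $m+1$ iterations the nodes are again negative, and $\pi$ is replaced by a number comparable to $a^{2m-1}\le C\pi^{2m-1}$.
- The nodes are positive and the new point is negative. This happens at most once, since every later set of nodes contains a negative point.

In the first two cases all points generated meanwhile are $O(\pi)$. Since $\rho_m<5/3$, part (a) follows.

Under the hypothesis of (b), negative nodes always lead to the first case, and (2.2) holds with comparable sides. Under that of (c) they always lead to the second. Successive positive points $a,a'$ then satisfy $a'\asymp a^{2m-1}$, and the $m$ points between them have modulus comparable to $a$. ∎

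The values $\rho_2,\rho_3,\rho_4$ are $1.442\ldots$, $1.495\ldots$ and $1.475\ldots$, after which $\rho_m$ decreases to $1$. In case (c), therefore, three points are best, whatever the size of the jump.

### 4.2 The Safeguarded Version.

We now take the cubic algorithm described in [1, Section 3.1], with exact arithmetic and zero tolerances. It maintains an interval of uncertainty $[-b,a]$, the lowest point $x$ found so far, which is an end of the interval, and a second point $w$. Initially $x$ and $w$ are the two ends.

Let $\hat u$ minimize the cubic fitted at $x$ and $w$. The new point $u$ is $\hat u$, except that a fallback point $\bar u$ is used if one of the following tests fires:

1. $\hat u$ is outside the interval;
2. $x$ and $w$ have the same sign and $\bar u$ is between $x$ and $\hat u$;
3. $|\hat u-x|$ exceeds half the step $|u-x|$ of two iterations earlier, if there is one.

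Then $u$ replaces the end of the interval on its side. The new $x$ and $w$ are the lower and the higher of the old $x$ and $u$.

The description in [1] leaves $\bar u$ unspecified. **We take $\bar u$ to be the midpoint of the interval.**

**Theorem 3.**

*(a) There is an $N$, depending only on $\kappa$, such that $|x_{k+N}|\le C|x_k|^3$ for all $k$. If $f$ and $g$ are polynomials of degree at most three, the algorithm stops within $N$ iterations.*

*Suppose further that infinitely many points are negative, as is the case in every infinite run if $g^{(4)}(0)>0$.*

*(b) If $f^{(4)}(0)<0$, the order of $x_k$ is exactly $2$.*

*(c) If $f^{(4)}(0)>0$ and $\kappa<(3+\sqrt5)/2$, the order of $x_k$ is exactly $3^{1/3}$.*

*In cases (b) and (c) the tests fire only finitely often.*

Several consecutive steps may have comparable lengths, so the safeguards cannot be ignored as they are in the smooth theory. Two lemmas deal with them.

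**Lemma 4.** *If the nodes are $-b<0<a$, then $\hat u=-b'$, where*

$$0<b'\le2\delta a,\qquad b'\le\theta b,\qquad b'<\tfrac13(a+b),$$

*and $\theta<1$ depends only on $\kappa$.*

**Proof.** Theorem 1 gives $0<b'<b$. The cubic $q$ fitted to a function $R$ with Lipschitz derivative satisfies $|q''|\le3\sup|R''|$ on $[-b,a]$. Indeed $q''(-b)=4R[-b,-b,a]-2R[-b,a,a]$, and similarly at $a$. Taking $R=F$ and using $p'(-b)\le-b/2$ gives the second inequality.

Taking $R=F-F_0$, and computing the cubic for $F_0$ directly, gives

$$p'(y)=y+\delta a(y+b)\frac{(a+b)^2-3b(a-y)}{(a+b)^3}+O\big(h(|y|+a)\big).$$

On $[-b,0]$ the middle term is at most $\delta a$, which gives the first inequality.

Suppose that $b'\ge(a+b)/3$. Then $a\le2b$, and $3b(a+b')\ge4ab+b^2\ge(a+b)^2$. The middle term is thus nonpositive at $-b'$, so $p'(-b')\le-b'+O(hb')<0$. This is a contradiction. ∎

Call an iteration a *hit* if $x$ and $w$ have the same sign and $u$ lies in the closed interval between $0$ and $\hat u$. This includes every accepted extrapolation. By Lemma 2 a hit has $|u|\le C|x|w^2\le h|x|$.

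**Lemma 5.** *The number of consecutive iterations without a hit is bounded in terms of $\kappa$.*

**Proof.** Test 1 never fires, by Theorem 1, Lemma 2 and (2.1). So an iteration which is not a hit is either a bisection, denoted by $B$, or an accepted fit at straddling nodes, denoted by $I_-$ or $I_+$ according to the sign of $x$.

Let $L_k$ be the length of the interval at the start of iteration $k$, and let $d_k=|u_k-x_k|$. Call step $k$ *full* if $d_k=L_{k+1}$. Bisections are full. So are all steps across $0$, in particular those of type $I_+$. We make two observations.

*(i) Suppose that step $k-2$ is full. Then test 3 does not fire at iteration $k$ if step $k-1$ is a bisection, or if step $k-1$ is of type $I_\pm$ and $x_k<0$.*

In the first case $|\hat u_k-x_k|\le L_k=d_{k-2}/2$. In the second, $x_k=u_{k-1}$. Lemma 4 then gives $|x_k|<d_{k-2}/3$, while $|\hat u_k-x_k|\le(1+h)|x_k|$.

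*(ii) Test 2 can fire with $x<0$, without a hit, only a bounded number of times in succession.*

At each such iteration the midpoint is negative. This requires $|x|>a$. The iteration leaves $a$ unchanged, at least halves $|x|$, and leaves $x$ and $w$ negative. Initially $|x|\le2\sqrt\kappa\,a$ by (2.1).

Now consider a stretch of iterations without a hit, and ignore its first two.

Suppose that iteration $k-1$ is of type $I_-$, moving from $-b$ to $-b'$. Its nodes straddle, so step $k-2$ crossed $0$ and was full. By (i), test 3 does not fire at $k$. As there is no hit, test 2 fires and $|x_{k+1}|=(b'-a)/2$. By Lemma 4,

$$d_{k-1}=b-b'>2b'-a>4|x_{k+1}|,$$

so test 3 does not fire at $k+1$ either. From then on (i) applies, because the two preceding steps are bisections. Hence test 2 keeps firing, and by (ii) the stretch ends within a bounded number of iterations.

Suppose next that $x_k<0$ and that steps $k-2$ and $k-1$ are each of type $B$ or $I_+$. By (i), either iteration $k$ is of type $I_-$, or test 2 fires. In the latter event the same hypothesis holds at $k+1$. By (ii) and the previous paragraph, the stretch again ends within a bounded number of iterations.

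It remains to bound a stretch of steps of types $B$ and $I_+$ with $x=a>0$ throughout. Here $b>a$, so all new points are negative and $a$ is fixed. By (i) a bisection is followed by a step of type $I_+$, after which $b\le2\delta a$. Every step multiplies $b$ by at most $\max(\theta,\frac12)$. Since $b>a$, this stretch is bounded too. ∎

**Proof of Theorem 3.** At a hit, $x_k$ and $w_k$ have the same sign, so $w_k=x_{k-1}$ and $|x_{k+1}|\le C|x_{k-1}|^3$. If the pieces are cubic polynomials, a hit has $u=0$. Part (a) now follows from Lemma 5 and (2.1).

Let iteration $k$ be a hit, and put $s=|u_k|\le h|x_k|$. We have $d_k\ge|x_k|/2$. Also $d_{k-1}\ge c|x_k|$: this follows from Lemma 4 if step $k-1$ is of type $I_-$, and is clear if it is a bisection or a hit. So test 3 cannot reject a step of size $O(s)$ at iterations $k+1$ and $k+2$. There are three cases.

- *$u_k$ has the sign of $x_k$.* By (2.1) the other end of the interval has modulus at least $cs/h$, so test 2 does not fire. Iteration $k+1$ is an accepted extrapolation.
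- *$u_k<0<x_k$.* Iteration $k+1$ is of type $I_-$. For the same reason as above, iteration $k+2$ is an accepted extrapolation from negative nodes.
- *$x_k<0<u_k=a$.* Iteration $k+1$ is of type $I_+$. By Lemma 3 it gives $-b$ with $b=(\delta+O(h))a$.

If infinitely many points are negative, it follows that some hit has negative nodes. If $g^{(4)}(0)>0$, Lemma 2 shows that a hit with positive nodes falls under the second case, which justifies the remark in the theorem.

If $f^{(4)}(0)<0$, then after a hit with negative nodes the first case repeats forever. Lemma 2 and (2.2) give (b).

If $f^{(4)}(0)>0$, a hit with negative nodes falls under the third case. The bound on $\kappa$ is equivalent to $\delta^2<\kappa$, so $F(-b)<F(a)$. Iteration $k+2$ is therefore of type $I_-$, and by Lemma 3 it gives $-b'$ with $b'\asymp a$.

At iteration $k+3$, test 3 does not fire by observation (i). Also $b'<(a+b)/3<0.9a$, so the midpoint exceeds $a/20$, and test 2 does not fire. Thus iteration $k+3$ is an accepted extrapolation from negative nodes. It gives a positive point comparable to $a^3$, and the cycle repeats. ∎

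### 4.3 A Version Retaining the Ends of the Interval.

Theorem 1 suggests a remedy for the loss of order. If one point on the steeper side is always kept in the fit, no step crosses the minimum. The algorithm need not know which side this is.

Start with an interval $[-b_0,a]$ containing $0$ in its interior. Fit $p$ at both ends of the current interval and at the latest $m$ points generated, or as many as exist. Take any stationary point inside the interval, and update the interval. For $m=2$ at most three points are involved.

**Theorem 4.** *The new points $-b_k$ are all negative and increase to $0$. If $m\ge2$, the order is at least $\sigma_m$. If $m=1$, convergence is linear, and $b_{k+1}/b_k$ tends to a limit equal to $1-1/\kappa+O(a^2)$.*

**Proof.** By Theorem 1 the points are negative and increasing, and $a$ never changes. Choose a smooth function $G$ equal to $F$ on $[-h,0]$ and near $a$. Then $p$ interpolates $G$, so $G'-p'$ vanishes at each node and between adjacent nodes. The remainder formula for $G'$ at $-b_{k+1}$ gives, for $k\ge m$,

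$$\tfrac12b_{k+1}\le|G'(-b_{k+1})|\le C_a\,(b_k-b_{k+1})\,b_{k-1}^2\cdots b_{k-m+1}^2,$$

where $C_a$ depends on $a$. Since $b_k-b_{k+1}\to0$, we have $b_k\to0$. For $m\ge2$ we may now apply (2.2).

For $m=1$ the cubics converge to the cubic fitted to $g$ at $0$ and $a$. Its second derivative at $0$ is $\kappa_a=\kappa+O(a^2)$. Hence

$$0=p'(-b_{k+1})=-b_k+\kappa_a(b_k-b_{k+1})+o(b_k),$$

and $b_{k+1}/b_k\to1-1/\kappa_a$. ∎

## 5. The Case without Derivatives.

Here three distinct points are kept, with $F(x)\le F(w)\le F(v)$. The new point $u$ minimizes the parabola through them. It replaces $v$, and the points are reordered. This is the updating rule of [1, Section 3.1], but we apply no safeguards. We assume that $u$ never equals $x$ or $w$, so that the next parabola is defined.

**Theorem 5.** *There is an $N$, depending only on $\kappa$, such that $|w_{j+N}|\le Cw_j^2$ for all $j$. Hence $x_k\to0$ with order at least $2^{1/N}$. If $F=F_0$, the algorithm stops within $N$ iterations.*

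**Lemma 6.** *Let $U$ minimize the parabola fitted to $F_0$ at three nonzero nodes. Then $U\le0$. More precisely:*

*(a) if the nodes have one sign, then $U=0$;*

*(b) if they are $-d<-b<0<a$, then $|U|\le\min(\delta a/2,\ \delta d/\kappa)$;*

*(c) if they are $-d<0<a<a'$, then $|U|\le d/2$.*

**Proof.** Part (a) is clear. In case (b), put $A=a^2/((a+b)(a+d))$. The parabola is $\frac12y^2+\frac12\delta A(y+b)(y+d)$, so

$$U=-\frac{\delta A(b+d)}{2(1+\delta A)}.$$

Now use $A<1$ and $A(b+d)\le a$. In case (c) the corresponding calculation gives

$$U=-\frac{\delta d^2(a+a')}{2\big(d^2+\kappa d(a+a')+\kappa aa'\big)}.\qquad∎$$

**Proof of Theorem 5.** We have

$$u=\frac{x+w}2-\frac{F[x,w]}{2F[x,w,v]}.$$

Let $M$ be the largest modulus of a node. Then

$$F[x,w,v]=F_0[x,w,v]+O(M),\qquad F_0[x,w,v]\ge\tfrac12,\qquad F[x,w]=F_0[x,w]+O(w^2).$$

Hence $u=U+O(M|w|)$ and $|u|\le K|w|$, where $K$ depends only on $\kappa$. Since $F(w_k)$ never increases, all points stay within $O(h)$ of $0$.

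Fix $j$. The same estimates show that, for all $k>j$,

$$|u_k-U_k|\le\varepsilon:=Cw_j^2 .$$

By (2.1) the required bound holds as soon as $|w|\le4\kappa\varepsilon$, or as soon as two evaluated points are $O(\varepsilon)$. We show that one of these events occurs within a bounded number of iterations. Until then we may assume that $|w|>4\kappa\varepsilon$.

A positive new point is at most $\varepsilon$, by Lemma 6, so there can be only one. It therefore suffices to bound a stretch in which all new points are negative. During such a stretch the number of positive points among $x,w$ cannot increase, and this divides the stretch into at most three phases. After the first iteration of a phase, $v=-d$ is negative, and $d\ge\max(|x|,|w|)$ by (2.1).

*Both $x$ and $w$ are positive.* They remain fixed and $v$ is the latest point, so $d\le K|w|$. By Lemma 6(c), each iteration replaces $d$ by at most $d/2+\varepsilon\le3d/4$. Since $d\ge|w|$, the phase has bounded length.

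*One of them is positive.* Call it $a$; it remains fixed. If $a\le\varepsilon$, Lemma 6(b) gives a second point of size $O(\varepsilon)$. Otherwise it gives

$$|u|\le\min\Big(\big(1+\tfrac\delta2\big)a,\ \big(1-\tfrac3{4\kappa}\big)d\Big).$$

Each iteration replaces the farther negative node by $u$. After two iterations, therefore, both negative nodes satisfy this bound. Since $d\ge a$, the phase has bounded length.

*Neither is positive.* Then $U=0$, and two iterations give two points of modulus at most $\varepsilon$.

This proves the estimate. For $F=F_0$ the same argument applies with $\varepsilon=0$, and the last phase produces the point $0$. ∎

## 6. An Example.

The function suggested in [1] is $y^2$ for $y\ge0$ and $\frac12y^2$ for $y\le0$. This is $F_0$ with $\kappa=2$.

Apply the algorithm of Section 4.2 on $[-1,1]$, so that $x=-1$ and $w=1$. The first cubic has derivative $(3y^2+12y+1)/8$, and its minimum is

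$$u=(\sqrt{33}-6)/3=-0.085\ldots$$

The nodes are now $u$ and $-1$. The second cubic is therefore $\frac12y^2$, and the second iteration finds the minimum exactly. This remains true for any fallback point at least a tenth of the interval away from $x$.

If instead each cubic is fitted at the two ends of the interval, the end $1$ is never replaced, and the errors decrease with limiting ratio $\frac12$.

## 7. Concluding Remarks.

At a jump in the second derivative, the rate of an interpolation search depends chiefly on which points it retains. Fitting only at the ends of the interval gives the linear rate anticipated in [1]. The updating rules described there give superlinear rates in the settings of Theorems 3 and 5. With derivatives, three suitably retained points give order at least two, without any function locating the jump.

We have not determined the exact order of the parabolic iteration, or the effect of safeguards on it. For the cubic algorithm we have treated bisection rather than the more elaborate fallback step of [2]. When $f^{(4)}(0)>0$ and $\kappa\ge(3+\sqrt5)/2$, we have shown only that its order exceeds one.
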